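\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\size}{\mathit{size}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\KL}{\mathrm{KL}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{The Length of Boolean Explanations of Arbitrary Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We determine how long a Boolean formula must be, in the worst case, to explain a data set with $n$ points and $k$ attributes. If $k^{2+\varepsilon}\le n\le 2^k$, then the smallest possible error is always attained by a formula with $(1+o(1))\,n/\log\log n$ occurrences of attributes, and this is optimal. If $n\le k^{2-\varepsilon}$, the answer is $\Theta(n)$. Thus there is a transition at $n=k^2$, above which the number of attributes no longer matters. Tolerating an additional error $\delta$ multiplies the first bound by $1-H(\delta)$. This extends the theorems of Lupanov and Pippenger from full and dense truth tables to arbitrary domains, down to the optimal polynomial size. As an application, we obtain lengths at which formulas must overfit noisy data. When there are few attributes, we also compute the limiting training and test errors as functions of the length.
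\end{abstract}

\section{Introduction}

This article concerns the length of Boolean formulas that explain data. A data set consists of $n$ points, each described by $k$ Boolean attributes and labelled by a \emph{target attribute} $q$. Jaakkola, Janhunen, Kuusisto, Rankooh and Vilander \cite{source} explain $q$ by fixing a bound $\ell$ and computing a formula over $\neg,\wedge,\vee$ that has the least error among those of length at most $\ell$. As $\ell$ grows, this error falls until it reaches the \emph{ideal empirical error}, the least error of any formula. Somewhere on the way, the formulas begin to record noise. The bounds in \cite{source} describe the end of this process, where length is unrestricted, and the dependence on $\ell$ is studied there by experiments. We ask how fast the error is forced to fall. \emph{Which length suffices for every data set with $n$ points and $k$ attributes?}

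The ideal classifier of \cite{source} has length $O(nk)$, and a decision tree gives length $O(n)$. When the data is a full truth table, so that $n=2^k$, a classical theorem of Lupanov \cite{lupanov} gives the optimal length $(2+o(1))\,n/\log\log n$. (The factor $2$ appears because length counts connectives as well as attributes.) Lupanov's construction relies on the product structure of the cube $\{0,1\}^k$, while a data set usually occupies a tiny and irregular part of that cube.

Our main result is that Lupanov's bound nevertheless holds for \emph{every} data set with slightly more than $k^2$ points, and that it fails with slightly fewer. The worst-case length needed to come within $\delta<\frac12$ of the ideal empirical error is
\[
\begin{cases}
\displaystyle (2+o(1))\,(1-H(\delta))\,\frac{n}{\log\log n} & \text{if } k^{2+\varepsilon}\le n\le 2^k,\\[2mm]
\Theta(n) & \text{if } n\le k^{2-\varepsilon},
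\end{cases}
\]
where $H$ is the binary entropy. In the language of Boolean function complexity, the case $\delta=0$ gives the Shannon function of De Morgan formulas for partial functions defined on $n$ inputs. Among all domains of a given size above the threshold, a subcube is asymptotically the hardest.

The main work is the upper bound. We show that every large set of points contains one of three configurations on which labels can be recorded cheaply. Such a configuration helps only if a short formula can recognize it, and we arrange this by a recursion over the attributes. The linear lower bound comes from random pairs of neighbouring points with opposite labels.

We also draw consequences for overfitting. If the labels carry independent noise, then above the threshold a length of order $n/\log\log n$ already forces overfitting, for every distribution of the attributes under which repeated points are rare. For $k=(\log n)^{1+o(1)}$ we find the limits of both curves plotted in \cite{source}, the training error and the test error.

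As for related work, the counting lower bound for formulas is due to Riordan and Shannon \cite{riordan}. The result closest to ours is that of Pippenger \cite{pippenger}, who extended Lupanov's theorem to approximate computation and to truth tables in which a constant fraction of the entries is specified. Formulas for restrictions of Boolean functions were considered by Chashkin \cite{chashkin96}; see also \cite{chashkin05}. For arbitrary domains of size polynomial in $k$, we know of no earlier bound better than $O(n)$. The algorithmic side of fitting formulas to data is treated by ten Cate \cite{tencate}.

For \emph{circuits}, the corresponding problem was solved in work of Nechiporuk \cite{nechiporuk}, Sholomov \cite{sholomov} and Andreev \cite{andreev}: $(1+o(1))\,n/\log n+O(k)$ gates suffice. A standard tool for circuits is to hash the domain linearly into a small cube and to work there \cite{acr,niezi}. A formula cannot reuse the hash bits, so this method multiplies its length by a factor of order $k^2$. We also use linear hashing, but we evaluate each hash only once for a large group of points. Our treatment of cubes combines Lupanov's partition into spheres with the covering arguments of \cite{nechiporuk,pippenger} and is not new. Our three configurations are related to the unavoidable traces of Balogh and Bollob\'as \cite{balogh}; see also \cite{stars}.

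Overfitting of shortest descriptions was analysed by Manoj and Srebro \cite{manoj} for programs in a universal language, and by Zhu and Srebro \cite{zhu} for worst-case description languages. Our passage from length to test error follows the information-theoretic approach of \cite{manoj}. It needs a length bound with the exact constant, which our main theorem supplies for formulas.

Section \ref{sec:prelim} fixes the notation. Section \ref{sec:lengths} states the bounds on length and proves the lower bounds. Section \ref{sec:overview} describes the construction for the upper bound, and Section \ref{sec:overfit} deals with overfitting. The remaining proofs are given in full in the Appendix.

\section{Preliminaries}\label{sec:prelim}

We mostly use the terminology of \cite{source}. Formulas over the attributes $\tau=\{p_1,\dots,p_k\}$ are built with $\neg$, $\wedge$ and $\vee$. The \textbf{size} (or length) $\size(\varphi)$ counts all occurrences of attributes and connectives. The occurrences of attributes are the \textbf{leaves}, so a formula with $u$ leaves has size at least $2u-1$. The truth constants abbreviate formulas of size $4$. A \textbf{literal} is an attribute or its negation. A disjunction of $j\ge1$ literals can be written with size at most $2j$, by collecting the negative literals into one negated conjunction.

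A \textbf{type} is an element of $\{0,1\}^k$. A \textbf{model} $M$ is a multiset of $n$ points, each having a type and a value of $q$. The \textbf{empirical error} $\err_M(\varphi)$ is the proportion of points where $\varphi$ and $q$ differ, and the \textbf{ideal empirical error} is $\err(M):=\min_\varphi\err_M(\varphi)$. If the points are sampled from a distribution $\mu$, the \textbf{true error} $\err_\mu(\varphi)$ is the probability that $\varphi$ and $q$ differ. For $0\le\delta<\frac12$, the \textbf{worst-case length} is
\[
\ell_\delta(n,k):=\max_M\ \min\{\size(\varphi)\mid \err_M(\varphi)\le\err(M)+\delta\},
\]
where $M$ ranges over the models with $n$ points and $k$ attributes.

Let $Y\subseteq\{0,1\}^k$ and $J\subseteq\tau$. The \textbf{$J$-classes} of $Y$ are the maximal nonempty subsets on which all attributes in $J$ are constant. If they are singletons, $J$ \textbf{separates} $Y$. A formula \textbf{defines $S$ in $Y$} if $S$ is the set of elements of $Y$ that satisfy it.

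Logarithms are binary. We write $H$ for entropy and $\KL$ for relative entropy, identifying a number in $[0,1]$ with the corresponding Bernoulli distribution. Asymptotic notation refers to $n\to\infty$ and is uniform in $k$. Throughout, $n$ is large and
\[
\lambda:=\log\log n,\qquad \theta:=\frac{\log\lambda}{\lambda^2}.
\]

We use four standard facts.
\begin{itemize}
\item \emph{Counting.} Formulas with at most $u$ leaves compute at most $(16k)^u$ functions. To see this, push the negations to the leaves and count labelled binary trees.
\item \emph{Decision trees.} A decision tree with $m$ leaves, carrying formulas $\psi_1,\dots,\psi_m$, can be written as a formula of size $\sum_i\size(\psi_i)+O(m)$. If $Y$ has $m$ $J$-classes, then some decision tree over $J$ with $m$ leaves tells them apart. Hence every union of $J$-classes is defined in $Y$ with size $O(m)$.
\item \emph{The Sauer--Shelah lemma} \cite{sauer,shelah}. A set of more than $(m+1)^{j-1}$ vectors in $\{0,1\}^m$ takes all $2^j$ patterns on some $j$ coordinates.
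\item \emph{Khrapchenko's theorem} \cite{khrapchenko}. Suppose a formula is true on a nonempty set $S\subseteq\{0,1\}^k$ and false on a nonempty set $S'$, and that $E$ edges of the cube join $S$ to $S'$. Then the formula has at least $E^2/(|S||S'|)$ leaves.
\end{itemize}

\section{Worst-case lengths}\label{sec:lengths}

Our main result is the following.

\begin{theorem}\label{thm:main}
Fix $0\le\delta<\frac12$ and $\varepsilon>0$.
\begin{enumerate}
\item[(a)] If $k^{2+\varepsilon}\le n\le2^k$, then $\displaystyle\ell_\delta(n,k)=(2+o(1))\,(1-H(\delta))\,\frac{n}{\log\log n}$.
\item[(b)] If $n\le k^{2-\varepsilon}$, then $\ell_\delta(n,k)=\Theta(n)$.
\end{enumerate}
The same holds if only leaves are counted, with $1$ in place of the factor $2$.
\end{theorem}

We treat the lower bounds first. The one in (a) is the usual counting argument on a subcube.

\begin{proposition}\label{prop:count}
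If $n\le2^k$, there is a model $M$ with $\err(M)=0$ such that every formula with error at most $\delta$ has at least $(1-H(\delta))\,n/(\lambda+O(1))$ leaves.
\end{proposition}

\begin{proof}
Take $n$ distinct types that vanish outside the first $j=\lceil\log n\rceil$ attributes. The other attributes coincide on these types, so formulas with at most $u$ leaves produce at most $(16(j+1))^u$ labellings. Each of these is within distance $\delta n$ of at most $2^{H(\delta)n}$ labellings. To cover all $2^n$ labellings, we need $u\log(16(j+1))\ge(1-H(\delta))n$.
\end{proof}

Below $k^2$ points there is a stronger obstruction. A short formula rarely changes its value when a single attribute is flipped.

\begin{theorem}\label{thm:linear}
If $n\le k^2$, there is a model $M$ with $\err(M)=0$ such that the number of leaves of every formula with error at most $\delta$ is at least
\[
\frac{1-2\delta}{4}\Bigl(2-\frac{\log n}{\log k}\Bigr)n-O\Bigl(\frac{n}{\log n}\Bigr).
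\]
\end{theorem}

\begin{proof}
Choose $m=\lfloor n/2\rfloor$ edges of the cube $\{0,1\}^k$ independently and uniformly, and give the two ends of each edge opposite labels. If $n$ is odd, repeat one point. The probability that two edges meet is at most $n^22^{-k}=o(1)$. If no two meet, then $\err(M)=0$. A formula with error at most $\delta$ must \emph{cut} at least $j=\lceil m-\delta n\rceil$ of the edges, that is, take different values at their ends.

Suppose a formula cuts a proportion $\pi>0$ of the $k2^{k-1}$ edges of the cube. By Khrapchenko's theorem it has at least $(\pi k2^{k-1})^2/4^{k-1}=\pi^2k^2$ leaves. So a formula with at most $n$ leaves cuts a random edge with probability at most $\sqrt n/k$. Put
\[
u:=\Bigl\lfloor\frac{\frac j2\log(k^2/n)-m-1}{\log(16k)}\Bigr\rfloor\le n .
\]
If $u\ge1$, the probability that some formula with at most $u$ leaves cuts $j$ of our edges is at most $(16k)^u\,2^m(\sqrt n/k)^j\le\frac12$. Hence some choice of disjoint edges requires more than $u$ leaves. As $\log k\ge\frac12\log n$, this is the stated bound.
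\end{proof}

We prove the upper bound in a form that allows repeated points and unbalanced labels. Fix constants $\alpha\in(0,1)$ and $e_0,e_1\in[0,1]$, and let
\[
c_0:=\KL(e_0\,\|\,\alpha),\qquad c_1:=\KL(e_1\,\|\,1-\alpha).
\]
Implied constants may depend on $\alpha,e_0,e_1$. A \textbf{labelled set} is a set $X\subseteq\{0,1\}^k$ in which each point $x$ has a label $f(x)\in\{0,1\}$ and a nonnegative weight. Subsets inherit both. A formula \textbf{fits} $X$ if, for $y=0,1$, the misclassified points with label $y$ carry at most a proportion $e_y$ of the weight of all points with label $y$. A formula that fits several disjoint sets fits their union. Let $L(X)$ be the least size of a formula that fits $X$, with $L(\varnothing)=0$, and let $c(X):=\sum_{x\in X}c_{f(x)}$.

\begin{theorem}\label{thm:upper}
Every labelled set $X\subseteq\{0,1\}^k$ with at most $n$ points satisfies
\[
L(X)\le\frac{2c(X)}{\lambda}+O(\theta n)+k^2\,n^{O(1/\lambda)}.
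\]
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The lower bounds are Proposition \ref{prop:count} and Theorem \ref{thm:linear}. A decision tree gives the upper bound in (b).

For (a), let $X$ be the set of types occurring in $M$. Label each type by its majority value of $q$, and let its weight be the difference between the majority and minority counts. The total weight is at most $n$, and $n(\err_M(\varphi)-\err(M))$ is the weight misclassified by $\varphi$. Apply Theorem \ref{thm:upper} with $\alpha=\frac12$ and $e_0=e_1=\delta$, so that $c(X)\le(1-H(\delta))n$. Since $k^{2+\varepsilon}\le n$, the last two terms are $o(n/\lambda)$.

The lower bounds count leaves and the upper bounds count size, so the theorem holds for both measures.
\end{proof}

The transition is narrower than Theorem \ref{thm:main} states. For a large enough constant $C$, Theorem \ref{thm:upper} gives the conclusion of (a) as soon as $n\ge k^{2+C/\lambda}$, and Theorem \ref{thm:linear} shows that this conclusion is false for $n\le k^{2-C/\lambda}$.

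The exponent $2$ comes from the quadratic size of parity formulas. If $\oplus$ is allowed as a connective, the proof of Theorem \ref{thm:upper} goes through with $|B|$ and $A^i$ in place of $|B|^2$ and $A^{2i}$ below. Then (a) holds for $k^{1+\varepsilon}\le n\le2^k$. For $n\le k$ the length is still linear, as one sees by taking $n$ unit vectors and labelling half of them positively.

\section{An overview of the construction}\label{sec:overview}

The proof of Theorem \ref{thm:upper} has three steps. It uses the parameters
\[
t:=\lceil\lambda^4\rceil,\quad r:=2^t,\quad d:=\Bigl\lfloor\frac{\log n}{\lambda^{10}}\Bigr\rfloor,\quad N:=(2r)^{(t+1)d},\quad W:=N^3 .
\]
Thus $\log d=\lambda-O(\log\lambda)$ and $N=n^{(1+o(1))/\lambda^2}$. In particular, $N$ exceeds every fixed power of $r\log n$. All sets of points below have at most $n$ elements.

\medskip\noindent\textbf{Finding structure.}
By a \textbf{configuration} we mean a set of one of the following three kinds.
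\begin{itemize}
\item A \textbf{cube} is a set of $2^d$ points that take all patterns on some $d$ attributes.
\item A \textbf{shattered set} is a set of $t$ points in which every subset is defined by a single attribute.
\item A \textbf{star} is a set of at least $r$ points in which every singleton is defined by a conjunction of at most two literals.
\end{itemize}
On a cube, Lupanov's method records about $\lambda$ labels per leaf. On a shattered set, one leaf records $t$ labels. A star becomes useful when each of its points stands for $t$ data points: we group the points of the star by their $t$ labels and mention each point once. The last two rates are far better than $\lambda$, so only cubes affect the leading constant.

\begin{lemma}\label{lem:config}
Every set $X$ of at least $N$ points contains a configuration, whatever the number of attributes.
\end{lemma}

\begin{proof}
Suppose $X$ contains no cube and no shattered set. Let $J$ be an inclusion-minimal set of attributes that separates $X$. The Sauer--Shelah lemma gives $N\le(|J|+1)^{d-1}$, so $|J|\ge(2r)^{t+1}$. By minimality, for each $a\in J$ there is a pair $E_a$ of points of $X$ that differ on $a$ and agree on $J\setminus\{a\}$.

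Choose $a_1,\dots,a_r\in J$ independently and uniformly. Fix $j$ and condition on the $a_i$ with $i\ne j$. Group the attributes of $J$ by their values on $\bigcup_{i\ne j}E_{a_i}$. This set has fewer than $2r$ points and contains no shattered set, so by the Sauer--Shelah lemma there are at most $(2r)^t$ groups. The probability that $a_j$ is alone in its group is therefore at most $(2r)^t/|J|\le1/(2r)$.

Hence we can fix the choice so that each $a_j$ has a partner $a_j'\in J\setminus\{a_j\}$ that agrees with it on all $E_{a_i}$ with $i\ne j$. On $E_{a_j}$ the attribute $a_j'$ is constant and $a_j$ is not, so they disagree at some $x_j\in E_{a_j}$. The conjunction stating the values of $a_j$ and $a_j'$ at $x_j$ is true at $x_j$ and false at every $x_i$ with $i\neq j$. So $\{x_1,\dots,x_r\}$ is a star.
\end{proof}

By taking configurations from many leaves of a decision tree, we obtain a subset of density $n^{-o(1)}$ with the same properties.

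\begin{lemma}\label{lem:dense}
Every set $X$ of at least $N$ points has a subset $U$ with $|U|\ge|X|/(3N^2)$ such that every $S\subseteq U$ is defined in $U$ with size $O(|S|\log\lambda+|U|/\lambda^4)$, and such that one of the following holds.
\begin{enumerate}
\item[(i)] Every $S\subseteq U$, with any labels and weights, satisfies
\[L(S)\le2c(S)/\lambda+O(\theta|S|+|U|/\lambda^4).\]
\item[(ii)] Every $S\subseteq U$ is defined in $U$ with size $O(|S|+|U|/r)$.
\end{enumerate}
\end{lemma}

\medskip\noindent\textbf{Recognizing the structure.}
We cannot simply fit $U$, remove it and repeat, because defining $U$ in $X$ may cost far more than we save. Instead, we apply Lemma \ref{lem:dense} to the $J$-classes of the data, viewed as points of $\{0,1\}^J$. If the classes are large, selecting some of them is cheap compared with the number of data points they contain. A hash of the other attributes then tells apart the points within a class, and each evaluation of the hash is shared by all the selected classes.

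\begin{lemma}\label{lem:classes}
Suppose that $J\cup B$ separates a labelled set $Y$, and that every $J$-class of $Y$ has at least $W$ and at most $Z$ points. Then
\[
L(Y)\le 2c(Y)/\lambda+O(\theta|Y|)+O(WZ|B|^2).
\]
\end{lemma}

\medskip\noindent\textbf{Producing large classes.}
We divide the attributes into blocks and add the blocks to $J$ one at a time. If the class of a point passes through a size between $W$ and $Z$, then Lemma \ref{lem:classes} applies to it. Otherwise the class collapses while a single block is added. In that case we recurse with this block in the role of $B$, and hashing becomes much cheaper. Put
\[
D:=\lceil\lambda\rceil,\qquad A:=\lceil k^{1/D}\rceil,\qquad Z:=AW^{3D+3}.
\]
Let $\Lambda(Y):=2c(Y)/\lambda+C_0\theta|Y|$, where $C_0$ is the constant implied in the second term of Lemma \ref{lem:classes}.

\begin{lemma}\label{lem:recursion}
Let $0\le i\le D$. Suppose that $J\cup B$ separates a labelled set $Y$, that $|B|\le A^i$, and that $Y$ has $m$ $J$-classes. Then
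\[
L(Y)\le\Lambda(Y)+\frac{i\,|Y|}{\log n}+W^{3i+3}\bigl(m+Z^2A^{2i}\bigr).
\]
\end{lemma}

Lemmas \ref{lem:dense}--\ref{lem:recursion} are proved in the Appendix.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
If $k>n$, a decision tree suffices, so let $k\le n$. Apply Lemma \ref{lem:recursion} to $X$ with $J=\varnothing$, $B=\tau$, $m=1$ and $i=D$. We have $Dn/\log n=O(\theta n)$ and $A^{2D}\le4^Dk^2$. Each of $4^D$, $A$, $W^{3D+3}$ and $Z$ is at most $n^{O(1/\lambda)}$, and the bound follows.
\end{proof}

\section{Overfitting and its interpretation}\label{sec:overfit}

We now let $M$ consist of $n$ independent samples from a distribution $\mu$, which may depend on $n$. Fix $0<\eta<\frac12$. We say that $\mu$ has \textbf{noise rate} $\eta$ if $q=\chi\oplus z$, where $\chi$ is a formula of size $o(n/\lambda)$ and the bit $z$ is independent of the type and equals $1$ with probability $\eta$. Then $\chi$ is the correct explanation, and no formula has true error below $\eta$. We say that $\mu$ is \textbf{spread} if two independent samples have the same type with probability $o(1/n)$. Nothing else is assumed about the distribution of the attributes.

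\begin{theorem}\label{thm:overfit}
Fix $0\le\delta<\eta<\frac12$ and $\varepsilon>0$. Let $k^{2+\varepsilon}\le n$, and let $\mu$ be spread with noise rate $\eta$. Let $\varphi$ be any formula that minimizes $\err_M$ among the formulas of size at most
\[
\ell=(2+o(1))\,\bigl(H(\eta)-H(\delta)\bigr)\,\frac{n}{\log\log n}.
\]
Then the following hold with probability $1-o(1)$.
\begin{enumerate}
\item[(a)] $\err_M(\varphi)\le\delta+o(1)$.
\item[(b)] If $k\le(\log n)^{1+o(1)}$, then
\[
\err_M(\varphi)=\delta+o(1)\quad\text{and}\quad\err_\mu(\varphi)=\eta+(1-2\eta)\frac{\eta-\delta}{1-2\delta}+o(1).
\]
\end{enumerate}
\end{theorem}

The proof is in the Appendix. By (a), any length bound of order $n/\log\log n$ produces a constant gap between the empirical and the true error. Part (b) describes the whole path from the correct explanation to vanishing training error. Along this path, the training error falls from $\eta$ to $0$ while the true error rises from $\eta$ to $2\eta(1-\eta)$. The last value is the one that Manoj and Srebro \cite{manoj} found for shortest programs.

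\section{Conclusion}

We have determined the worst-case length of Boolean explanations asymptotically above $n=k^2$, and up to a constant factor below it. Above the threshold, no arrangement of the data points is asymptotically harder than a subcube. Below it, decision trees are optimal up to a constant factor. The error terms decay slowly, so the results give no numerical guarantees for data sets as small as those in \cite{source}.

Three questions remain open. The first is the leading constant when $n=k^{\beta}$ with $\beta<2$. The second is the behaviour inside the window $n=k^{2\pm O(1/\log\log n)}$. The third is the true error in Theorem \ref{thm:overfit} for larger $k$, where it may depend on the distribution of the attributes.

\newpage
\section{Appendix}

\subsection{Tools for the proofs of Lemmas \ref{lem:dense}--\ref{lem:recursion}}

If $\gamma$ defines $S$ in a labelled set $Y$, then formulas of the form $(\gamma\wedge\psi)\vee(\neg\gamma\wedge\psi')$ show that
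\begin{equation}\label{eq:glue}
L(Y)\le L(S)+L(Y\setminus S)+O(\size(\gamma)).
\end{equation}
A decision tree shows that $L(Y)=O(|Y|)$.

Let $R\le2n^2$ be a power of two. A \textbf{hash on $B$ with $R$ values} is a linear map $h:\mathbb F_2^B\to\mathbb F_2^{\log R}$, applied to the attributes in $B$. If $h$ is chosen uniformly, two points that differ on $B$ get the same value with probability $1/R$. Each bit of $h(x)$ is a parity and has a formula of size $O(|B|^2)$. So each test $[h=v]$ has a formula of size $O(|B|^2\log n)$.

\begin{lemma}\label{lem:member}
Suppose $Y$ has $m$ $J$-classes and $S$ is a union of $m'$ of its $(J\cup B)$-classes. Then $S$ is defined in $Y$ with size $O((m+m'+|B|^2)\log n)$.
\end{lemma}

\begin{proof}
By a union bound, some hash $h$ on $B$ with fewer than $2n^2$ values distinguishes all points of $Y$ that differ on $B$. Take a decision tree over $J\cup B$ that first tells apart the $J$-classes of $Y$ and then, within each of them, the $(J\cup B)$-classes contained in $S$. It has at most $m+m'$ leaves. A point $x\in Y$ lies in $S$ exactly when its leaf is the leaf of a $(J\cup B)$-class $F\subseteq S$ and $h(x)=h(F)$. The first condition, and each bit of $h(F)$, is a function of the leaf and has a formula of size $O(m+m')$. We compare $h(x)$ and $h(F)$ bit by bit.
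\end{proof}

The next lemma is a version of the theorems of Lupanov and Pippenger. We give the proof because we need weights and explicit error terms.

\begin{lemma}\label{lem:cube}
Every $S\subseteq\{0,1\}^d$ is defined in $\{0,1\}^d$ with size $O(|S|\log\lambda+2^d/\lambda^4)$. With any labels and weights, it satisfies
\[
L(S)\le2c(S)/\lambda+O(\theta|S|+2^d/\lambda^4).
\]
\end{lemma}

\begin{proof}
Let $K\in[\lambda^5,2\lambda^5)$ and $\rho\in(d/4,d/2]$ be powers of two. Set aside $\log K$ attributes, and call their $K$ patterns \emph{rows}. For the first claim, branch on all other attributes with a decision tree, and list the rows belonging to $S$ at each of its $2^d/K$ leaves.

For the second claim, set aside $\rho$ further attributes and index them by the vectors $i\in\mathbb F_2^{\log\rho}$. For $x\in\{0,1\}^\rho$ let $\sigma(x)=\sum_ix_i\,i$. Each $x$ has exactly one neighbour $z$ with $\sigma(z)=0$, obtained by flipping coordinate $\sigma(x)$. So the spheres of radius one around these $z$ partition $\{0,1\}^\rho$. Given $z$, let $l_i$ be the literal stating that $x_i\ne z_i$. It is true at exactly one point of the sphere. The sphere itself is defined by
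\[
\bigvee_il_i\ \wedge\ \bigwedge_{b=1}^{\log\rho}\neg\Bigl(\bigvee_{i:\,i_b=0}l_i\ \wedge\bigvee_{i:\,i_b=1}l_i\Bigr).
\]
Fixing a sphere and the values of the attributes not set aside leaves a \emph{table} with $K$ rows and $\rho$ columns, in which $l_i$ defines column $i$. There are $2^d/(\rho K)$ tables, and each is defined with size $O(\rho\lambda)$. By \eqref{eq:glue}, it suffices to fit the part $S'$ of $S$ in one table with size $2c(S')/\lambda+O(\theta|S'|+\rho)$.

Let $s=\log\rho-C\log\lambda$, with a constant $C$ chosen below. Cut each column greedily into intervals of rows. The points of $S'$ in one interval form a \emph{piece} $P$. We require $c(P)\le s$ for all pieces, and $c(P)>s-\max(c_0,c_1)$ for all but the last piece in each column. Since $s=\lambda-O(\log\lambda)$, the number of pieces is at most
\begin{equation}\label{eq:pieces}
c(S')/\lambda+O(\theta|S'|)+\rho .
\end{equation}

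Let a random set $g$ contain each row independently with probability $\alpha$. We claim that the condition ``the row is in $g$'' fits a given piece with probability at least $2^{-s}K^{-C_1}$, where $C_1$ does not depend on $C$. Suppose the piece has $m\ge1$ points with label $y$, and let $j=\lfloor e_ym\rfloor$. These points are misclassified independently with probability $\pi_y$, where $\pi_0=\alpha$ and $\pi_1=1-\alpha$. Exactly $j$ of them are misclassified with probability at least
\[
\frac{2^{-m\,\KL(j/m\,\|\,\pi_y)}}{m+1}\ge2^{-mc_y}K^{-O(1)},
\]
because $|j/m-e_y|<1/m$ and $m\le K$. Given this event, the misclassified set is a uniform $j$-element subset. Among the cyclic shifts of any such subset, one carries at most a proportion $j/m\le e_y$ of the weight. So the condition on weights holds with conditional probability at least $1/m$. The events for the two labels are independent, and the claim follows.

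Take $\lceil2\lambda\,2^sK^{C_1}\rceil$ independent copies of $g$. There are at most $\rho K<e^{2\lambda}$ pieces, so for some outcome every piece is fitted by one of the copies. Let $\mathcal G$ consist of the intersections of the copies with all intervals of rows. Then $|\mathcal G|\le2^sK^{C_1+3}$, and we choose $C$ so that $K|\mathcal G|\le\rho$. Assign to each piece a member of $\mathcal G$ that fits it and is contained in its interval. Let $I_g$ be the set of columns in which some piece is assigned $g$. The formula
\[
\bigvee_{g\in\mathcal G}\Bigl([\text{the row is in }g]\wedge\bigvee_{i\in I_g}l_i\Bigr)
\]
fits every piece, and hence fits $S'$. Each row condition has size $O(K)$. So the size of the formula is at most twice the number \eqref{eq:pieces}, plus $O(\rho)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:dense}}

\begin{proof}
Grow a decision tree on $X$, splitting a leaf whenever some attribute divides it into two parts with at least $N$ points each. Every final leaf $P$ has at least $N$ points. We claim that it contains a configuration with at least $|P|/N^2$ points. If $|P|\le N^2$, this is Lemma \ref{lem:config}.

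Let $|P|>N^2$. Call a literal \emph{rare} if it is true at fewer than $N$ points of $P$. Since $P$ was not split, every attribute has a rare literal. So at most one point of $P$ satisfies no rare literal, and we discard it. For each remaining $x$, choose a rare literal $l_x$ true at $x$, and join $x$ to the other points that satisfy $l_x$. The resulting graph has average degree at most $2N-4$. By Tur\'an's theorem it has an independent set with at least $(|P|-1)/(2N)\ge\max(r,|P|/N^2)$ points. In this set $l_x$ defines $\{x\}$, so it is a star. This proves the claim.

Choose one such configuration in each leaf, and let $U$ be the union of those of the kind that covers the most points. Then $|U|\ge|X|/(3N^2)$. Prune the tree so that its leaves correspond to the configurations in $U$. Formulas for the individual configurations can now be combined at an additional size $O(1)$ per configuration. Every configuration has at least $t$ points, so this adds $O(|U|/\lambda^4)$.

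For cubes, Lemma \ref{lem:cube} gives the first assertion and (i). For shattered sets, every subset of $U$ is defined with size $O(|U|/\lambda^4)$, which again gives the first assertion and (i). For stars there are at most $|U|/r$ configurations, and in each of them we take the disjunction of the conjunctions for the points of $S$. This gives (ii), which implies the first assertion.
\end{proof}

\subsection{Proof of Lemma \ref{lem:classes}}

\begin{proof}
Let $Y'\subseteq Y$ be nonempty with $|Y'|\ge\max(|Y|/\lambda^2,\,WZ|B|^2)$. We find a nonempty $S\subseteq Y'$ that is defined in $Y'$ with size $O(\theta|S|)$ and satisfies
\begin{equation}\label{eq:goal}
L(S)\le2c(S)/\lambda+O(\theta|S|).
\end{equation}
This suffices. Starting from $Y$, we remove such sets by \eqref{eq:glue} for as long as possible, and we fit the rest with size $O(|Y|/\lambda^2+WZ|B|^2)$.

\medskip\noindent\emph{Selecting classes.}
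The set $Y'$ has at most $|Y|/W\le\lambda^2|Y'|/W$ $J$-classes. Choose a power of two $b$ such that its classes with size in $[b,2b)$ contain at least $|Y'|/(2\log n)$ points, and let $m$ be the number of these classes. Then
\[
bm\ge\frac{|Y'|}{4\log n},\qquad b\ge\frac{W}{4\lambda^2\log n}\ge t,\qquad m\ge\frac{|Y'|}{2Z\log n}\ge\frac{W|B|^2}{2\log n}\ge N .
\]
Regard these classes as points of $\{0,1\}^J$, and let $U$ be given by Lemma \ref{lem:dense}. All formulas provided by that lemma use only attributes from $J$. Let $V\subseteq Y'$ be the union of the classes in $U$. We have
\begin{equation}\label{eq:large}
|U|\ge\frac{N|B|^2}{6\log n},\qquad |V|\ge b|U|\ge\frac{|Y'|}{12N^2\log n}.
\end{equation}
As a union of $J$-classes, $V$ is defined in $Y'$ with size $O(\lambda^2|Y'|/N^3)=O(\theta|V|)$.

\medskip\noindent\emph{Hashing.}
Let $R\in[\lambda^2b,2\lambda^2b)$ be a power of two, so that $R\ge t$ and $R|U|\le2\lambda^2|V|$. Take a random hash $h$ on $B$ with $R$ values. Distinct points in a $J$-class differ on $B$. So a point of $V$ shares its hash value with another point of its class with probability at most $2b/R\le2/\lambda^2$. Fix $h$ so that this happens for at most $2|V|/\lambda^2$ points, and let $S$ consist of the other points of $V$. Then $|S|\ge|V|/2$.

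The formulas below contain $O(rR)$ tests $[h=v]$. By \eqref{eq:large}, the total size of these tests is
\[
O(rR|B|^2\log n)=O\bigl(r\lambda^2|V|\log^2n/N\bigr)=O(\theta|V|),
\]
so we may leave them out of the count.

\medskip\noindent\emph{Defining $S$.}
Let $E_v\subseteq U$ be the set of classes with at least two points of hash value $v$, and let $\gamma_v$ define $E_v$ in $U$. Then $\sum_v|E_v|\le|V|/\lambda^2$, and $\bigvee_v([h=v]\wedge\gamma_v)$ defines $V\setminus S$ in $V$. By Lemma \ref{lem:dense} its size is
\[
O\bigl(|V|\log\lambda/\lambda^2+R|U|/\lambda^4\bigr)=O(\theta|V|).
\]
Hence $S$ is defined in $Y'$ with size $O(\theta|S|)$.

\medskip\noindent\emph{Fitting $S$.}
Suppose (i) of Lemma \ref{lem:dense} holds. The set $S_v$ of points of $S$ with hash value $v$ has at most one point in each class, so we can identify it with a labelled subset of $U$. Let $\psi_v$ fit it, with the size given by (i). Then $\bigvee_v([h=v]\wedge\psi_v)$ fits $S$ and has size at most $2c(S)/\lambda+O(\theta|S|+R|U|/\lambda^4)$. This gives \eqref{eq:goal}.

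Suppose (ii) holds. Divide the hash values into $\lceil R/t\rceil$ groups of at most $t$ values. For a group $I$ and $g\subseteq I$, let $U_{I,g}$ be the set of classes $F\in U$ such that
\[
g=\{h(x)\mid x\in F\cap S,\ f(x)=1\}\cap I .
\]
Let $\psi_{I,g}$ define $U_{I,g}$ in $U$. The formula
\[
\bigvee_I\ \bigvee_{g\subseteq I}\Bigl(\psi_{I,g}\wedge\bigvee_{v\in g}[h=v]\Bigr)
\]
is correct on all of $S$. For each $I$, the at most $r$ sets $U_{I,g}$ partition $U$, so by (ii) their formulas have total size $O(|U|)$. The whole size is therefore $O(R|U|/t)=O(|V|/\lambda^2)$, and \eqref{eq:goal} holds again.
\end{proof}

\subsection{Proof of Lemma \ref{lem:recursion}}

\begin{proof}
We use induction on $i$. If $|B|\le1$, then $|Y|\le2m$ and $L(Y)=O(m)$. This covers $i=0$.

Let $i\ge1$. Divide $B$ into blocks $B_1,\dots,B_A$, possibly empty, of at most $A^{i-1}$ attributes. For $0\le j\le A$ put $J_j=J\cup B_1\cup\dots\cup B_j$. The \emph{index} of $x\in Y$ is the least $j$ such that the $J_j$-class of $x$ in $Y$ has at most $Z$ points. It exists because $J_A$ separates $Y$. The points of index $j$ form a union of $J_j$-classes. Let $T_j$ be the union of those classes that have at least $W$ points, and let $Y_j$ be the union of the others.

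We split $Y$ into these sets by \eqref{eq:glue} and fit each of them. Call a size \emph{negligible} if it is
\[
O\bigl(|Y|\log n/W+Wm+Z^2A^{2i}\bigr),
\]
with a constant independent of $i$. The estimates below use $Z\ge AW^3$.

\medskip\noindent\emph{Splitting.}
The sets $T_0$ and $Y_0$ are defined in $Y$ with size $O(m)$. For $j\ge1$, let $X_j$ be the set of points of index at least $j$. It is the disjoint union of $T_j$, $Y_j$ and $X_{j+1}$. It has at most $|Y|/Z$ $J_{j-1}$-classes, since each of them has more than $Z$ points. The set $T_j$ consists of at most $|T_j|/W$ $J_j$-classes, and $X_{j+1}$ of at most $|Y|/Z$. By Lemma \ref{lem:member}, applied with $J_{j-1}$ and $B_j$, both are defined in $X_j$ with size
\[
O\bigl((|Y|/Z+|T_j|/W+A^{2i})\log n\bigr).
\]
The sum over $j\le A$ is negligible.

\medskip\noindent\emph{The sets $T_j$ and $Y_0$.}
Lemma \ref{lem:classes}, applied with $J_j$ and $B$, gives
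\[
L(T_j)\le\Lambda(T_j)+O(WZA^{2i}).
\]
The sum of the last terms over $j$ is negligible. So is $L(Y_0)$, because $|Y_0|\le Wm$.

\medskip\noindent\emph{The sets $Y_j$ with $j\ge1$.}
Each $J_j$-class of $Y_j$ has fewer than $W$ points, and these differ on $B$. Take a random hash on $B$ with $W^2$ values. Let $E_j$ be the set of points of $Y_j$ that share their hash value with another point of their $J_j$-class. Its expected size is at most $|Y_j|/W$, and we fix a hash that meets this bound. By Lemma \ref{lem:member}, applied with $J_{j-1}$ and $B$, we can define $E_j$ in $Y_j$ with size
\[
O\bigl((|Y|/Z+|Y_j|/W+A^{2i})\log n\bigr).
\]
We fit $E_j$ with size $O(|Y_j|/W)$. We then split $Y_j\setminus E_j$ by hash value into sets $Y_{j,v}$, which adds size $O(W^2A^{2i}\log n)$. Summed over $j$, all these sizes are negligible.

Each $Y_{j,v}$ is separated by $J_{j-1}\cup B_j$ and has at most $|Y|/Z$ $J_{j-1}$-classes. The induction hypothesis gives
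\[
L(Y_{j,v})\le\Lambda(Y_{j,v})+\frac{(i-1)|Y_{j,v}|}{\log n}+W^{3i}\Bigl(\frac{|Y|}{Z}+Z^2A^{2(i-1)}\Bigr).
\]
There are at most $AW^2$ such sets. Since $Z=AW^{3D+3}$ and $i\le D$, the last terms add up to at most $|Y|/W+W^{3i+2}Z^2A^{2i}$.

\medskip\noindent\emph{The total.}
The function $\Lambda$ is nonnegative and additive over disjoint sets. Hence
\[
L(Y)\le\Lambda(Y)+\frac{(i-1)|Y|}{\log n}+W^{3i+2}Z^2A^{2i}+O\Bigl(\frac{|Y|\log n}{W}+Wm+Z^2A^{2i}\Bigr).
\]
As $W/\log^2n\to\infty$, this is at most the claimed bound once $n$ exceeds a constant that does not depend on $i$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:overfit}}

\begin{proof}
All estimates below hold with probability $1-o(1)$.

(a) Fix $\delta'\in(\delta,\eta)$ and let $\alpha=(\eta-\delta')/(1-2\delta')$. Consider a bit $u$ that equals $1$ with probability $\alpha$, and flip it with probability $\delta'$ to obtain a bit $z$. Then $z$ equals $1$ with probability $\eta$. Put $e_y=\Pr(u\ne z\mid z=y)$. With these parameters, $c_y$ is the relative entropy of the law of $u$ given $z=y$ with respect to the law of $u$. Writing $I$ for mutual information, we get
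\[
(1-\eta)c_0+\eta c_1=I(u;z)=H(\eta)-H(\delta'),\qquad(1-\eta)e_0+\eta e_1=\delta' .
\]

Since $\mu$ is spread, only $o(n)$ points of $M$ share their type with another point. Discard them, label the others by their noise bits, and give them weight one. The label $1$ occurs $(\eta+o(1))n$ times. Let $X_1$ be the set of remaining points that satisfy $\chi$, and let $X_0$ be the set of those that do not. Theorem \ref{thm:upper} gives formulas $\psi_1$ and $\psi_0$ that fit these sets. The formula
\[
(\chi\wedge\neg\psi_1)\vee(\neg\chi\wedge\psi_0)
\]
has empirical error at most $\delta'+o(1)$. Its size is at most $(2+o(1))(H(\eta)-H(\delta'))\,n/\lambda\le\ell$. Since $\delta'$ can be arbitrarily close to $\delta$, this proves (a).

(b) Formulas of size at most $\ell$ compute at most
\[
(16k)^{(\ell+1)/2}\le2^{(H(\eta)-H(\delta)+o(1))n}
\]
functions. For such a function $\psi$, let $u=\psi\oplus\chi$ and let $z$ be the noise bit. Let $P$ be the law of $(u,z)$ under $\mu$, and let $Q$ be its empirical law in $M$. The method of types \cite[Chapter 11]{cover} gives $\Pr(\KL(Q\|P)\ge a)\le(n+1)^42^{-an}$. By a union bound, all these functions satisfy
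\begin{equation}\label{eq:types}
\KL(Q\|P)\le H(\eta)-H(\delta)+o(1).
\end{equation}

Now take $\psi=\varphi$, and let $w=u\oplus z=\varphi\oplus q$ be the indicator of an error. Since $P$ is a product distribution,
\[
\KL(Q\|P)\ge I_Q(u;z)+\KL(Q_u\|P_u),
\]
where $Q_u$ and $P_u$ are the marginal laws of $u$. Also $I_Q(u;z)=H_Q(z)-H_Q(w)+I_Q(u;w)$ and $H_Q(z)=H(\eta)+o(1)$. So \eqref{eq:types} yields
\[
\bigl(H(\delta)-H(\err_M(\varphi))\bigr)+I_Q(u;w)+\KL(Q_u\|P_u)\le o(1).
\]
By (a) the first term is at least $-o(1)$, and the other two are nonnegative. Hence all three are $o(1)$.

The first term and (a) give $\err_M(\varphi)=\delta+o(1)$. By Pinsker's inequality, the second term shows that $u$ and $w$ are asymptotically independent under $Q$. Since $z=u\oplus w$, this gives $\eta=\delta+(1-2\delta)\,Q(u=1)+o(1)$. The third term then gives
\[
P(u=1)=Q(u=1)+o(1)=\frac{\eta-\delta}{1-2\delta}+o(1).
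\]
Finally, $\err_\mu(\varphi)=P(u\ne z)=\eta+(1-2\eta)\,P(u=1)$.
\end{proof}

\end{document}
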